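# A Subfactorial Branch-and-Fix Method for the Hamiltonian Cycle and Travelling Salesman Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the worst-case number of subproblems needed to solve the Hamiltonian cycle problem and the asymmetric travelling salesman problem by branching on single arcs. A subproblem may be discarded only by the assignment bound or because its graph is disconnected. We give a branching rule that decides whether an $N$-node digraph with arbitrary real costs has a tour within a given budget using $(\log N)^{O(N)}$ subproblems, against the $N^{(1-o(1))N}$ of complete enumeration. The rule rests on a structural theorem: for large $N$ and $0<\gamma\le1/\log N$, a doubly stochastic matrix with zero diagonal, second singular value at most $1-\gamma$ and entries at most $\gamma^{55}$ is a convex combination of Hamiltonian cycles. The form of the branching matters. Branching on undirected edges can require $N^{(1/2-o(1))N}$ subproblems, even with all subtour constraints.

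*Key words:* Hamiltonian cycles; travelling salesman problem; branch-and-bound; randomised policies

*MSC subject classification:* Primary: 90C57; secondary: 05C45, 90C27, 90C40

## 1. Preliminaries.

Filar and Krass [11] embedded the Hamiltonian cycle problem (HCP) in a Markov decision process, and Feinberg [9] gave a discounted version of the embedding. Ejov, Filar, Haythorpe and Nguyen [7] built a branch-and-fix algorithm on the discounted model. They compared its number of branches with the number of deterministic policies, which can be $N^{(1-o(1))N}$, and found a very small ratio on their test graphs.

We ask whether some branching rule guarantees such a saving on *every* graph. The same question applies to the assignment-based branch-and-bound methods for the travelling salesman problem (TSP), which go back to Eastman [6] and Little et al. [16]. Exponential lower bounds on branch-and-bound trees for the TSP are known (Dey et al. [4]), and random instances have been analysed (most recently in [21]). We know of no earlier worst-case upper bound of the form $N^{o(N)}$ for branching on arcs, with either the assignment or the subtour relaxation.

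Our main result, Theorem 2.1, gives the bound $(\log N)^{O(N)}$ for all digraphs and all costs. For the HCP it also holds for Feinberg's polytope with the wedge constraints of Eshragh et al. [8], when the discount factor is close to one.

The algorithm in [7] branches at extreme points, which are policies with as little randomisation as possible. We look instead for policies with as much randomisation as possible. In §3 we show that a doubly stochastic policy that is highly randomised and mixes well is a mixture of Hamiltonian cycles. A feasible region that contains no tour therefore contains no such policy. In §4 we turn each possible reason for this into a branching that makes progress. In §5 we show that $2^{\Omega(N)}$ subproblems can be necessary, and that two other natural forms of branching need $N^{\Omega(N)}$.

The result concerns the size of the tree. It is asymptotic, its constants are large, and we do not analyse the arithmetic cost of the convex programs that select the arcs. It does not improve the running time of dynamic programming (Bellman [1], Held and Karp [12]) or of the subexponential algorithm announced in [20].

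Several tools come from work on undirected expanders, whose Hamiltonicity was established by Draganić et al. [5]. Matchings between random layers that inherit a spectral gap were used by Ferber et al. [10]. Switches made from a cycle and connecting paths were used by Hyde et al. [13]. Here we need directed, weighted versions that control the probability of every arc, because the cost of the tour must not increase at all.

## 2. A formulation by means of doubly stochastic policies.

Let $G$ be a digraph on $N$ nodes, without loops or parallel arcs, with real arc costs $c$. A *tour* is a Hamiltonian cycle, identified with its permutation matrix. Logarithms are natural, $N$ is sufficiently large, and all implied constants are absolute.

For a spanning subgraph $H$ and a budget $T$, let
$$Q(H)=\{x:\ x\text{ is doubly stochastic},\ x_e=0\text{ for }e\notin H,\ c\cdot x\le T\}.$$
Its points are the transition matrices of doubly stochastic policies, as in Borkar et al. [3]. It is empty exactly when the assignment problem on $H$ is infeasible or has value greater than $T$.

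A *subproblem* is a subgraph $H$ in which some arcs are marked as fixed. The other arcs of $H$ are *free*. To *branch* on a free arc $(u,v)$ is to create two children. In one, the arc is deleted. In the other, it is fixed, and all other arcs leaving $u$ or entering $v$ are deleted. A subproblem is *fathomed* if $Q(H)=\emptyset$ or $H$ is not weakly connected.

**Theorem 2.1.** *For all sufficiently large $N$ and all $G$, $c$ and $T$, the method of §4 builds a tree with at most $(\log N)^{900N}$ subproblems, in which every leaf either is fathomed or contains a tour of cost at most $T$. In particular, if $G$ has no such tour, every leaf is fathomed.*

To prove that a tour is optimal, take $T$ just below its cost, so that no permutation has a cost strictly between the two. Every leaf is then disconnected or has assignment bound at least the optimum. The same tree serves for the directed subtour relaxation, which is at least as strong as our two tests.

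For the HCP, take $c=0$ and $T=0$. Write $x^+(i)$ and $x^-(i)$ for the total weight leaving and entering node $i$. The polytope $\mathcal W_\beta(H)$ of [8] consists of the vectors $x\ge0$ on the arcs of $H$ such that
$$x^+(i)-\beta x^-(i)=(1-\beta^N)\delta_{i1},\qquad x^+(1)=1,\qquad \beta^{N-1}\le x^+(i)\le\beta\quad(i\ne1).$$

**Corollary 2.1.** *Let $N$ be sufficiently large and $1-N^{-2}\le\beta<1$. Every non-Hamiltonian digraph has a branching tree with at most $(\log N)^{900N}$ subproblems such that $\mathcal W_\beta(H)=\emptyset$ at every leaf.*

*Proof.* We show that $H$ is not fathomed if there is some $x\in\mathcal W_\beta(H)$. All row and column sums of $x$ lie in $[\beta^{N-1},1]$, and $\beta^{N-1}>1-1/N$. Hence any $r$ rows meet more than $r-1$ columns, and Hall's theorem gives a cycle cover. If a component of $H$ missed node 1, summing its flow equations would give $(1-\beta)\sum_i x^+(i)=0$, which is impossible. □

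## 3. Structure of highly randomised policies.

The simplest form of our structural result is the following.

**Theorem 3.1.** *Let $N$ be sufficiently large and $0<\gamma\le1/\log N$. Every $N\times N$ doubly stochastic matrix with zero diagonal, second singular value at most $1-\gamma$ and entries at most $\gamma^{55}$ is a convex combination of tours.*

It will follow from Proposition 3.1, which is the form needed for branching.

We call the rows and columns of a matrix *ports*. Each node has an out-port (its row) and an in-port (its column). A nonnegative matrix $z$ is a weighted bipartite graph on the ports. We write $z_{ab}$ for the weight between ports $a$ and $b$, in either order, and call row and column sums *degrees*. Put
$$\mathcal E_z(f)=\sum_{a\text{ row},\ b\text{ column}}z_{ab}(f_a-f_b)^2 .$$
We say that $z$ has *gap* $\gamma$ if $\mathcal E_z(f)\ge\gamma\|f\|^2$ for every function $f$ on the ports with sum zero. The all-ones matrix is $J$, and matrix norms are operator norms.

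**Lemma 3.1.** *Let $z$ be a nonnegative $w\times w$ matrix and $0<\gamma\le1$.*

(i) *If all degrees are at least $1-\eta$ and $\|z-J/w\|\le1-\gamma$, then $z$ has gap $\gamma-\eta$. Conversely, if $z$ is doubly stochastic with gap $\gamma$, then $\|z-J/w\|\le1-\gamma$.*

(ii) *If $z$ has gap $\gamma$ and every port has weight at most $\eta$ to a set $U$ of ports, then deleting $U$ leaves gap $\gamma-\eta$.*

(iii) *If $z$ has gap $\gamma$ and all degrees are within $\gamma/4$ of one, there is a doubly stochastic $z'$ with $z/2\le z'\le3z/2$.*

*Proof.* (i) Split $f$ into its row part $f'$ and column part $f''$. Their sums are opposite, so $f'^{\mathsf T}Jf''\le0$. Therefore
$$\mathcal E_z(f)\ge(1-\eta)\|f\|^2-2f'^{\mathsf T}zf''\ge(\gamma-\eta)\|f\|^2 .$$
For the converse, take for $f',f''$ a top pair of singular vectors of $z-J/w$. Both have sum zero unless that matrix vanishes.

(ii) Extend $f$ by zero on $U$. This adds at most $\eta\|f\|^2$ to $\mathcal E_z(f)$.

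(iii) We seek $z'-z$ as a flow, of either sign, with capacities $z/2$. Row $a$ has supply $1-\deg a$ and column $b$ has demand $1-\deg b$, and the totals agree. Consider a cut with smaller side $S$. The gap, applied to the centred indicator of $S$, gives capacity at least $\gamma|S|/4$. The net supply of $S$ is at most $\gamma|S|/4$ in absolute value. The max-flow min-cut theorem gives the flow. □

**Lemma 3.2.** *Let $n\le N$ and $0<\gamma\le1/2$. Let $P$ be an $n\times n$ doubly stochastic matrix with gap $\gamma$ and entries at most $(\gamma/\log N)^{13}$. Its diagonal need not vanish. There is a random tour on the $n$ nodes that uses each arc $(u,v)$ with probability at most $25P_{uv}$.*

*Proof.* Put $s=\lceil3\log N/\gamma\rceil$, $\ell=4s$ and $\theta=\ell^{-12}$. Then $\gamma\ge1/\ell$, the entries of $P$ are at most $\theta$, and $n\ge\ell^{12}$. By Lemma 3.1(i), every product of at least $s$ factors from $\{P,P^{\mathsf T}\}$ has all entries $(1\pm N^{-2})/n$.

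Call a set $U$ of nodes *$\eta$-light* if $P(v,U)\le\eta$ and $P(U,v)\le\eta$ for every node $v$.

*Connections.* Let $U$ be $\eta$-light, where $\ell^{-4}\le\eta=O(\ell^{-3})$. Let $(u_i,v_i)$ be pairs in $U$, with the $u_i$ distinct and the $v_i$ distinct. Consider either of two tasks:

- join each $u_i$ to $v_i$ by a directed path of prescribed length $\ell$ or $\ell+1$;
- if $u_i=v_i$ for all $i$, place each $u_i$ as a source on a cycle of $2\ell$ arcs whose directions alternate.

We claim that a random procedure performs the task with probability $1-o(1)$, so that all new nodes are distinct and outside $U$, and the enlarged set is $17\ell\eta$-light. Moreover, it uses each arc $(u,v)$ with probability at most $9P_{uv}$.

Treat the pairs in turn, and stop if the current set ceases to be $17\ell\eta$-light. For a pair $(u,v)$, let $P_1,\dots,P_k\in\{P,P^{\mathsf T}\}$ describe the required directions. Choose a walk $u=X_0,\dots,X_k=v$ with probability proportional to $\prod_jP_j(X_{j-1},X_j)$. Its first $k-s$ steps have density at most 2 with respect to the unconditioned walk from $u$. The same holds for its last $k-s$ steps and the reversed walk from $v$. Hence an interior node lies in the current set with total probability $O(\ell^2\eta)=o(1)$.

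For $0<i<j<k$ we have $\Pr(X_i=X_j)\le2\theta$. If $j\le k-s$ or $i\ge s$, this follows from the density bound. Otherwise $j-i\ge s$, and the probability is at most
$$2(P_1\cdots P_iP_{j+1}\cdots P_k)(u,v)\le2\theta .$$
Thus the interior nodes are distinct and new with probability at least $1/2$. We condition on this event, which raises the density bounds to 4.

Assign each step of a walk to its nearer end, so that each end receives at most $\ell$ steps. The unconditioned walks from all the $u_i$ together put mass at most 1 on any node at time zero. They put mass at most $\eta$ on it at every later time, since $U$ is light and $P$ is doubly stochastic. The same is true from the $v_i$. So an arc $(u,v)$ is used with probability at most $8(1+\ell\eta)P_{uv}\le9P_{uv}$.

Likewise, the conditional probabilities that a given node is added, summed over the pairs, are at most $8\ell\eta$. One walk adds at most $2\ell\theta$ to the weight from, or to, any node. By the Chernoff bound for adapted sums, the total addition exceeds $16\ell\eta$ with probability at most $e^{-\eta/\theta}$. A union bound proves the claim.

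*Switches.* Put $w=\lfloor n/\ell^4\rfloor$ and $p=w/n$. Choose uniformly three disjoint $w$-sets $W,V_0,V_\infty$. With probability $1-o(1)$ their union is $4p$-light. Use the claim to place each node of $W$, as $a_1$, on a cycle
$$a_1\to b_1\leftarrow a_2\to b_2\leftarrow\cdots\leftarrow a_\ell\to b_\ell\leftarrow a_1 .$$
Number these cycles $1,\dots,w$, and number the nodes of $V_0$ and of $V_\infty$ likewise. Use the claim again to add the following directed paths for each cycle $i$:

- from $b_j$ to $a_{j+2}$, for $1\le j\le\ell-2$;
- from $b_{\ell-1}$ to the node $a_1$ of cycle $i+1$ (modulo $w$);
- from $b_\ell$ to node $i$ of $V_0$, and from node $i$ of $V_\infty$ to $a_2$.

Choose the lengths so that the number $n'$ of unused nodes is divisible by $w$.

A cycle together with its paths of the first kind is a *switch*. The arcs $a_j\to b_j$ cover the switch by two paths, from $a_1$ to $b_{\ell-1}$ and from $a_2$ to $b_\ell$, because $\ell$ is even. The other $\ell$ arcs of the cycle cover it by paths from $a_1$ to $b_\ell$ and from $a_2$ to $b_{\ell-1}$. So a switch can pair its two inputs with its two outputs in either way.

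*Layers.* The set of used nodes is $O(\ell^{-2})$-light, and so $n'=(1-o(\gamma))n$. Partition the unused nodes uniformly into $w$-sets $V_1,\dots,V_t$, and put $V_{t+1}=V_\infty$. By the Chernoff bound for sampling without replacement, with probability $1-o(1)$ all the matrices
$$M_j=p^{-1}P[V_j,V_{j+1}],\qquad0\le j\le t,$$
have degrees within $\gamma/20$ of one.

We also use the matrix Chernoff bound (Tropp [19]). Suppose that $m$ vectors $y$, of dimension at most $N$, satisfy $\|y\|^2\le\theta$ and $\|\sum yy^{\mathsf T}\|\le\mu$. For $0<\delta\le1$, the sum over a uniform $w$-subset has norm at most $(1+\delta)\mu w/m$, except with probability $N\exp(-\delta^2\mu w/(3m\theta))$.

The matrix $E=P-J/n$ has norm at most $1-\gamma$, and its rows and columns have squared norm at most $\theta$. Apply the bound with $\delta=\gamma/10$, first to the rows $V_j$ and then, conditionally, to the columns $V_{j+1}$. For $j=t$, take the columns first. Each set is uniform in a set of size $(1-o(\gamma))n$, and each exponent is $\Omega(\gamma^2p^2/\theta)=\Omega(\ell^2)$. So with probability $1-o(1)$, for all $j$,
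$$\|M_j-J/w\|=p^{-1}\|E[V_j,V_{j+1}]\|\le(1+\gamma/5)(1-\gamma)\le1-4\gamma/5 .$$

By Lemma 3.1(i) and (iii), some doubly stochastic matrix is at most $3M_j/2$. Birkhoff's theorem gives a random perfect matching from $V_j$ to $V_{j+1}$ with this matrix as its mean. Two given nodes $u,v$ fall in consecutive layers, in that order, with probability at most $2p$. So the matchings use $(u,v)$ with probability at most $3P_{uv}$.

Now regard each switch as a single point. The remaining paths and the matchings join these points into a connected digraph with all in-degrees and out-degrees two. Take an Euler circuit and set each switch accordingly. The result is a tour.

The construction uses $(u,v)$ with probability at most $21P_{uv}$ and succeeds with probability $1-o(1)$. Conditioning on success proves the lemma. □

We next allow several components and some large entries. Let $D$ be a loopless digraph on at most $N$ nodes. Its *blocks* are the components of the bipartite graph that its arcs form on the ports. The *block graph* $\Gamma$ is the multigraph on the blocks in which each node of $D$ is an edge, joining the blocks of its two ports. It is connected exactly when $D$ is weakly connected.

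Suppose that the blocks are grouped into *classes*. A *border node* is a node whose two ports lie in different classes. Put $\kappa=\lceil2\log_2N\rceil$.

**Proposition 3.1.** *Let $0<\gamma\le1/\log N$, $\theta=\gamma^{55}$ and $\tau=\gamma^2$. Let $x^0$ and $x^1$ be doubly stochastic matrices supported on $D$. Suppose that:*

(a) *the entries of $x^0$ are at most $\theta$;*

(b) *some $z$ with $0\le z_e\le\min(x^1_e,\theta)$ has gap $\gamma$ on each block;*

(c) *$\Gamma$ is connected, every cut of the subgraph induced by a class has at least $\kappa$ edges, and no arc of $D$ joins two border nodes.*

*Then $x=(1-\tau)x^0+\tau x^1$ is a convex combination of tours of $D$.*

*Proof.* By separation, it suffices to find, for arbitrary costs $c$, a tour of cost at most $c\cdot x$.

*Reduced costs.* Write $x=L+Y$, where $L=(1-\tau)x^0+\tau z$ and $Y=\tau(x^1-z)$. Minimise $c\cdot(\tilde L+\tilde Y)$ subject to
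$$L/50\le\tilde L\le2L/\tau,\qquad0\le\tilde Y\le2Y,\qquad\tilde L+\tilde Y\text{ doubly stochastic}.$$
This program is feasible. By complementary slackness, there are costs $\bar c$, differing from $c$ by row and column potentials, such that at an optimum
$$\bar c_e>0\Rightarrow(\tilde L_e,\tilde Y_e)=(L_e/50,\,0),\qquad\bar c_e<0\Rightarrow(\tilde L_e,\tilde Y_e)=(2L_e/\tau,\,2Y_e).\tag{1}$$

Put $p=\tilde Y+\tau\tilde L$. We shall construct a random tour whose mean $x'$ satisfies
$$p_e/2\le x'_e\le2p_e+42\tilde L_e\quad\text{for all }e.\tag{2}$$
By (1) and (2), $x'_e\le x_e$ when $\bar c_e>0$, and $x'_e\ge x_e$ when $\bar c_e<0$. Hence $c\cdot(x'-x)=\bar c\cdot(x'-x)\le0$, as required.

*A random set of disjoint arcs.* Let $\pi_a\le3\tau$ be the degree of port $a$ in $p$. The matrix $(1-\tau)\tilde L$ has degrees $1-\pi_a$. Thus the weights
$$\omega_{ab}=\frac{(1-\tau)\tilde L_{ab}}{(1-\pi_a)(1-\pi_b)}$$
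satisfy
$$\sum_b\omega_{ab}(1-\pi_b)=1,\qquad\tau z_e/60\le\omega_e\le1.1\,\tilde L_e\le3\theta/\tau.\tag{3}$$

Propose each arc $e$ independently with probability $p_e$. Let $F$ consist of the proposed arcs that share no node with another proposed arc, and let $I_b$ indicate that $F$ uses port $b$. Call the outcome *good* if:

- (G1) $\sum_b\omega_{ab}(1-I_b)$ is within $50\tau^2$ of one, for every port $a$;
- (G2) $\sum_bz_{ab}I_b\le4\tau$, for every port $a$;
- (G3) each class still induces a connected subgraph of $\Gamma$ after the nodes that meet proposed arcs are removed.

We claim that the outcome is good with probability $1-o(1)$, and that this remains true conditional on any one arc being proposed.

Let $K_b$ count the proposed arcs at port $b$. Let $Z_b$ count the ordered pairs of distinct proposed arcs that share a node, the first of them being at $b$. Then
$$0\le K_b-I_b\le Z_b,\qquad\mathbb EK_b=\pi_b,\qquad\mathbb EZ_b\le3\tau\cdot12\tau .$$

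We use the following case of the inequality of Kim and Vu [15]. Consider a multilinear polynomial of degree at most two, with nonnegative coefficients, in at most $N^2$ independent indicators. Suppose that its mean is $O(1)$ and that its first and second partial derivatives have means at most $\varepsilon\le1$. Then it is within $O(\sqrt\varepsilon\log^2N)$ of its mean with probability $1-O(N^{-5})$.

This applies, with $\varepsilon=O(\theta/\tau)$, to $\sum_b\omega_{ab}K_b$, $\sum_b\omega_{ab}Z_b$ and $\sum_bz_{ab}K_b$. The deviations are $o(\tau^2)$. Setting one indicator to 1 changes all the relevant means by $O(\theta/\tau)$. Together with (3), this proves the claim for (G1) and (G2).

For (G3), a multigraph on $m$ vertices has at most $m^{2\alpha}$ cuts of size at most $\alpha$ times the minimum (Karger [14]). So a class has at most $2^j$ cuts with $j$ edges. To remove all these edges takes at least $j/3$ proposals besides the given one, among arcs of total probability at most $6\tau j$. This happens with probability at most $(18\mathrm e\tau)^{j/3}$. The sum over all $j\ge\kappa$, all cuts and at most $N$ classes is $o(1)$.

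Condition from now on on a good outcome. A proposed arc meets another with probability at most $12\tau$, so the claim gives
$$p_e/2\le\Pr(e\in F)\le2p_e.\tag{4}$$

*Completing the tour.* Contract the arcs of $F$. Each block retains equally many out-ports and in-ports, and is nonempty by (G1). Each class remains connected by (G3). A border node is either unchanged or merged with a node that is not a border node, so it still joins the same two classes. Hence the block graph remains connected.

By (G2), (3) and Lemma 3.1(ii), $\omega$ has gap $\gamma^3/120$ on what remains of each block. By (G1), its degrees there are $1+O(\gamma^4)$. Lemma 3.1(iii) gives a doubly stochastic matrix $P$ on each block, with gap $\gamma^3/240$ and
$$P_e\le1.65\,\tilde L_e\le5\gamma^{53}\le\Big(\frac{\gamma^3}{240\log N}\Big)^{13}.$$

Begin with an arbitrary bijection from out-ports to in-ports in each block. These define a permutation of the nodes. Process the blocks one at a time. Removing the bijection of a block cuts the cycles through it into paths, each running from an in-port to an out-port of that block. Index the rows and columns of the block's matrix $P$ by these paths, and apply Lemma 3.2. The new bijection merges all cycles through the block into one and changes no other cycle.

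At the end, any two nodes with ports in a common block lie on the same cycle. Since the block graph is connected, we have a tour. This stage uses an arc $e$ with probability at most $25\cdot1.65\,\tilde L_e\le42\tilde L_e$. With (4), this proves (2). □

*Proof of Theorem 3.1.* Take $x^0=x^1=z$ to be the given matrix and $D$ to be its support. By Lemma 3.1(i), the matrix has gap $\gamma$. In particular there is only one block, so (c) holds trivially. □

## 4. Branch-and-fix method.

In this section
$$\gamma=(\log N)^{-8},\qquad\theta=\gamma^{55},\qquad\phi=83(\log N)^{-2}.$$
For a set $S$ of ports, let $\delta(S)$ be the set of arcs with exactly one port in $S$.

We first show that when condition (b) fails, one cut is sparse for *all* feasible policies at once. The Gaussian projection in the proof is of the kind used for fastest mixing chains by Olesker-Taylor and Zanetti [17].

**Lemma 4.1.** *Let $Q$ be a nonempty compact convex set of doubly stochastic matrices supported on $D$. Suppose that no $x^1\in Q$ satisfies condition* (b). *Then there are a nonempty set $S$ of ports, containing at most half of each block, and a set $A\subseteq\delta(S)$ such that*
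$$|A|\le\phi|S|/\theta,\qquad x(\delta(S)\setminus A)\le3\phi|S|\quad\text{for all }x\in Q.$$

*Proof.* Let $\mathcal Z$ be the set of $z\ge0$ such that, for some $x\in Q$, we have $z_e\le\min(x_e,\theta)$ for all $e$. It is compact and convex. By the minimax theorem, there is a positive semidefinite matrix of trace one with the following property. A centred Gaussian vector $g$ with this covariance has sum zero on each block, and $\mathbb E\,\mathcal E_z(g)<\gamma$ for all $z\in\mathcal Z$.

With probability $1-o(1)$, every $(g_a-g_b)^2$ is at most $10\log N$ times its mean. Also $\|g\|^2\ge1/2$ with probability at least $1/12$, by the Paley–Zygmund inequality and $\mathbb E\|g\|^4\le3$. Fix a vector $g$ with both properties.

Subtract a median on each block. This preserves $\mathcal E_z$ and does not decrease the norm. Let $h\ge0$ be the positive or the negative part of the result, whichever has the larger norm. Then $h$ is supported on at most half of each block, and
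$$\mathcal E_z(h)\le40\gamma\log N\,\|h\|^2\quad\text{for all }z\in\mathcal Z.$$

Choose $t>0$ to maximise $t^2|\{h\ge t\}|$, and put $S=\{h\ge t\}$. The $j$th largest value of $h^2$ is at most $t^2|S|/j$, so $\|h\|^2\le2t^2|S|\log N$.

Put $\eta=(\log N)^{-2}$. By the choice of $t$, at most $3\eta|S|$ ports have $(1-\eta)t\le h<t$. An arc of $\delta(S)$ either meets one of these ports, or $h$ changes by at least $\eta t$ along it. Degrees in $z$ are at most one, so
$$z(\delta(S))\le3\eta|S|+\frac{\mathcal E_z(h)}{\eta^2t^2}\le\phi|S|\quad\text{for all }z\in\mathcal Z.\tag{5}$$

Let $\psi(r)=\theta(1-\mathrm e^{-r/\theta})$, so that $r\psi'(r)\le\psi(r)\le\min(r,\theta)$. Let $x^*$ maximise $\sum_{e\in\delta(S)}\psi(x_e)$ over $Q$, and put $A=\{e\in\delta(S):x^*_e>\theta\}$. By (5), $\theta|A|\le\phi|S|$. Outside $A$ we have $\psi'(x_e^*)\ge1/3$. For every $x\in Q$, optimality of $x^*$ and (5) now give
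$$\tfrac13\,x(\delta(S)\setminus A)\le\sum_{e\in\delta(S)}\psi'(x^*_e)x_e\le\sum_{e\in\delta(S)}\psi'(x^*_e)x^*_e\le\phi|S|.\qquad\square$$

We can now state the method. At a subproblem $H$, let $D$ be obtained by contracting the paths of fixed arcs. Its arcs are the free arcs, and its ports are the original ports not used by fixed arcs. Points of $Q(H)$ restrict to doubly stochastic matrices on $D$.

Along a path of the tree, blocks can only lose ports or split. We maintain a partition of the ports into classes, each a union of blocks. At the root there is one class, and each child inherits the partition of its parent.

*Step 1 (Fathoming).* Stop at $H$ if it is fathomed or its fixed arcs form a tour. This test is made after every branching. Otherwise, if $D$ has a loop, branch on it.

*Step 2 (Large entries).* Let $x^0$ be the point of $Q(H)$ that minimises $\sum_ex_e^2$. If a free arc has $x^0_e>\theta$, branch on it.

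*Step 3 (Sparse cuts).* If no $x^1\in Q(H)$ satisfies (b), take $S$ and $A$ from Lemma 4.1. Branch in turn on all arcs of $\delta(S)$, skipping any that have meanwhile been deleted.

*Step 4 (Border nodes).* While the subgraph of $\Gamma$ induced by some class has a cut with fewer than $\kappa$ edges, split the class along that cut. Then, if a free arc joins two border nodes, branch on it.

*Step 5 (Termination).* Stop at $H$ and report that it contains a tour of cost at most $T$.

After a branching in Step 1, 2 or 4, or a completed series in Step 3, each resulting subproblem begins again at Step 1.

*Proof of Theorem 2.1.* If the fixed arcs contain a cycle, then either $H$ is disconnected or $H$ is a tour. In the latter case $H$ is fathomed unless its cost is at most $T$. So $D$ is well defined whenever it is used.

If Step 5 is reached, all hypotheses of Proposition 3.1 hold. The point $(1-\tau)x^0+\tau x^1$ of $Q(H)$ is then a convex combination of tours, one of which costs at most $T$. The report is therefore correct.

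To count the leaves, call the branchings in Step 2, and those on $A$ in Step 3, *ordinary*. Call all others *exceptional*. Follow one path from the root to a leaf. We show that it has few ordinary branchings, and that few of its exceptional branchings fix their arc. We disregard its last branching, which changes each count by at most one.

*Step 1.* Fixing a loop closes a cycle and ends the path. So this step fixes no arcs.

*Step 2.* For every $x\in Q(H)$,
$$\sum_ex_e^2\ge\sum_e(x^0_e)^2+\sum_e(x_e-x^0_e)^2 .$$
Each deletion in this step thus raises the minimum by at least $\theta^2$. The minimum never decreases along the path and never exceeds $N$. There are at most $N/\theta^2$ such deletions, and at most $N$ fixings.

*Step 3.* After a completed series, each remaining port of $S$ lies in a block of at most half its former size. So each port belongs to $O(\log N)$ of the sets $S$, and $\sum|S|=O(N\log N)$. This step therefore has $O(\phi N\log N/\theta)$ ordinary branchings.

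The arcs fixed during one series all have value 1 at some point of the polytope $Q(H)$ with which the series began. By Lemma 4.1, at most $3\phi|S|$ of them lie outside $A$. The total number of exceptional fixings in this step is $O(N/\log N)$.

*Step 4.* When a class is split, Step 2 does not apply, so every block has at least $1/\theta$ ports. The split creates fewer than $\kappa$ border nodes. Charge them to the ports of the smaller part, at most $\kappa\theta$ to each. A port is charged $O(\log N)$ times, so $O(\kappa\theta N\log N)=O(N/\log N)$ border nodes are created in all.

Fixing an arc never increases the number of border nodes, because the two ports of the arc lie in one class. Fixing an arc between two border nodes decreases it. Hence this step fixes $O(N/\log N)$ arcs.

Altogether, the path has at most $2N/\theta^2$ ordinary branchings, of which at most $N$ fix their arc. It has at most $N^2$ exceptional branchings, of which $O(N/\log N)$ fix their arc. The type of each branching is determined by the earlier outcomes. So a leaf is determined by the positions of the fixings within these two subsequences, and the number of leaves is at most
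$$\Big(\frac{2\mathrm e}{\theta^2}\Big)^N(N^2+1)^{O(N/\log N)}=(\log N)^{880N}\mathrm e^{O(N)}.$$
The tree is binary, and the theorem follows. □

## 5. Lower bounds.

We conclude with three examples. The first shows that the logarithm of the bound in Theorem 2.1 is optimal up to a factor $O(\log\log N)$. Whether $2^{O(N)}$ subproblems always suffice remains open.

**Example 5.1.** *Branching on arcs, with our fathoming tests, can require $(8/7)^{N/5}$ leaves.*

Let $N=5m$, and arrange nodes $s_1,\dots,s_m$ in a ring. Between $s_i$ and $s_{i+1}$ place a complete digraph on four nodes, divided into two pairs, with all arcs from $s_i$ and all arcs to $s_{i+1}$. Arcs inside a pair cost 0, and all others cost 1. Each section has eight optimal paths, of cost 3, and together they use all its arcs. Take $T=3m-1$.

Suppose that a leaf contains an optimal tour and all arcs of some section. Replace the path in that section by a path through one pair and a 2-cycle on the other. This gives a cycle cover of cost $T$, so the leaf is not fathomed. Hence each fathomed leaf contains at most $7^m$ of the $8^m$ optimal tours. □

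The algorithm in [7] creates one child for each arc leaving a chosen node, and fixes that arc in the child. The next example shows why we need children in which an arc is merely deleted.

**Example 5.2.** *Branching on all arcs leaving a node, with our fathoming tests, can require $N^{\Omega(N)}$ leaves, however the nodes are chosen.*

Take $m$ disjoint 2-cycles and $m-1$ hubs, with all arcs to and from the hubs. Deleting the hubs leaves $m$ components, so there is no tour. Put $c=0$ and $T=0$. Call a node *untouched* if it meets no fixed arc. For the first $\lfloor m/4\rfloor$ levels, follow only those children that fix an arc into an untouched hub. There are at least $m/2-2$ such children each time.

None of these subproblems is fathomed. Every path of fixed arcs ends at a hub. If just one node of a 2-cycle is touched, send the other to an untouched hub. Join all these paths and the remaining hubs into one cycle, and keep the untouched 2-cycles. This is a cycle cover. An untouched hub also keeps the graph connected. So there are at least $(m/2-2)^{\lfloor m/4\rfloor}$ leaves. □

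Theorem 2.1 covers symmetric instances once each edge is replaced by two arcs. The last example shows that this replacement is essential. It uses the random-path argument familiar from tree-like resolution (see Beyersdorff et al. [2]).

**Example 5.3.** *Branching on undirected edges can require $N^{(1/2-o(1))N}$ leaves, even with the relaxation $0\le x\le1$, $x(\delta(v))=2$, and $x(\delta(S))\ge2$ for all nonempty proper node sets $S$.*

Join two cliques of size $m$ by three disjoint paths of length two, so that $N=2m+3$. A tour would cross the boundary of a clique exactly three times, so there is none. Consider a tree that branches on $x_e=0$ or $x_e=1$ and has only infeasible leaves.

Descend the tree at random. Regard the six connecting edges as fixed, and always give them the value 1. The fixed edges inside a clique divide it into paths, counting single nodes. Three of these are *terminal*, that is, attached to connecting edges. Call an edge *legal* if its ends have fewer than two fixed edges and lie in different paths, not both terminal. Delete every illegal edge on which the tree branches. Fix a legal edge with probability $q=(\log m)^3/m$, and delete it otherwise.

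Put $\Delta=\lceil m/\log m\rceil$. A node loses more than $\Delta$ legal edges only if at most one of its first $\Delta$ legal edges is fixed. So with probability $1-o(1)$ this happens at no node. We claim that the relaxation is then feasible as long as both cliques have at least $20\Delta$ paths.

Call two paths of a clique *compatible* if no edge between their unsaturated ends has been deleted. Each path is incompatible with at most $2\Delta+2$ others. Greedily choose pairwise compatible nonterminal paths $R_1,R_2,R_3$, with $R_1$ and $R_2$ compatible with the first and second terminal paths, respectively. Attach $R_1$ and $R_2$ to those paths.

A graph on $r$ vertices with minimum degree at least $(r+1)/2$ has a Hamiltonian path between any two vertices (Ore [18]). So we can join the third terminal path to $R_3$ through all remaining paths. Put weight 1 on all edges of the three resulting paths, and weight $1/2$ on the triangle formed by their far ends.

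Doing this in both cliques gives two triangles of weight $1/2$, joined by three disjoint paths of weight 1 that cover all nodes. A cut with exactly one unit edge splits a triangle, and a cut with none splits both. Hence this point is feasible.

With probability at least $1/2$, therefore, the descent ends at a leaf with at least $m-20\Delta$ fixed legal edges. Each such leaf is reached with probability at most $q^{m-20\Delta}$. The number of leaves is at least
$$\tfrac12\,q^{-(m-20\Delta)}=N^{(1/2-o(1))N}.\qquad\square$$

A single blossom inequality refutes this graph, so the example makes no claim about branch-and-cut.
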